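# A SHORT PROOF OF THE STRONG LOTTERY TICKET HYPOTHESIS FOR CONVOLUTIONAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Da Cunha, Natale and Viennot showed that a random convolutional neural network (CNN), overparameterized by a logarithmic factor, can with high probability be pruned to approximate every normalized CNN of a given architecture. Their proof rests on Lueker's theorem on random subset sums, whose proofs use martingale concentration or a two-phase analysis with stopping times. We prove the full result from first principles, with an explicit constant. The key observation is that the ratio of uncovered to covered targets in the subset-sum process shrinks, in expectation, by a fixed factor at every step. Markov's inequality and the union bound then suffice.

## 1 INTRODUCTION

The *lottery ticket hypothesis* (Frankle & Carbin, 2019) asserts that a large random network has sparse subnetworks that train as well as the whole. Experiments by Zhou et al. (2019) and Ramanujan et al. (2020) suggested that some subnetworks perform well with no training at all. This is the *strong lottery ticket hypothesis (SLTH)*. Malach et al. (2020) proved it for dense networks, and Pensia et al. (2020) and Orseau et al. (2020) reduced the required overparameterization to a logarithmic factor. Da Cunha et al. (2022) obtained the logarithmic bound for CNNs.

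The hard step in the CNN result is the *random subset sum (RSS)* theorem of Lueker (1998): the subset sums of $O(\log(1/\varepsilon))$ random numbers are likely to come within $\varepsilon$ of every point of a fixed interval. A statement of this kind cannot be avoided, since it is exactly what the CNN theorem says when the target has a single weight. Simplifying the whole proof therefore means simplifying this step.

**Our contributions.** We give a short proof of the main theorem of da Cunha et al. (2022) that cites no subset-sum result. Let $\rho_t$ be the fraction of an interval covered by approximate subset sums after $t$ samples. Earlier proofs show that $\rho_t$ at most doubles in one step, and that its expected increase is at least a constant times $\rho_t(1-\rho_t)$. Most of their work goes into turning these two facts into a tail bound. We observe that the two facts imply, in one line, that

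$$\Phi_t=\frac{1-\rho_t}{\rho_t}\qquad\text{satisfies}\qquad \mathbb{E}[\Phi_t]\le\frac{31}{32}\,\mathbb{E}[\Phi_{t-1}].$$

This holds from the first step to the last, and it applies directly to the products of weights that occur in the network. Combined with the pruning construction of da Cunha et al. (2022), it gives the following.

> **Informal version of Theorem 1.** Fix a CNN architecture with $\ell$ layers and $k$ weights. Replace each layer by two random layers, with a number of intermediate channels that is $O\big(\log\frac{k\ell}{\min\{\varepsilon,\delta\}}\big)$ times the number of output channels. With probability at least $1-\delta$, every CNN of that architecture whose kernels have 1-norm at most 1 is within $\varepsilon$ of some pruning of the random network.

**Roadmap.** Section 1.1 compares our argument with earlier ones and identifies what we borrow. Section 2 states two lemmas and the theorem, each with the idea of its proof. Section 3 contains the complete proofs.

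### 1.1 Related Work

Lueker (1998) analyzes the covered fraction by applying a non-linear transformation akin to the log-odds, followed by the Azuma–Hoeffding inequality and a case analysis. The simplest earlier proof we know is that of da Cunha et al. (2023), which splits the process at the time when half of the interval is covered. The first phase uses a reverse Markov inequality, a partition into geometric levels, stochastic domination by a sum of geometric variables, and Hoeffding's bound. The second phase is analyzed separately, and the two stopping times are then combined. That proof treats uniform samples, so its use for networks needs a further reduction, such as rejection sampling. Our proof has none of these steps. Two-phase analyses also appear in the perturbed variant of Xiong et al. (2023), the discrete variant of Kumar & Natale (2026), and the algorithmic variant of Chen & Teuscher (2026).

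We keep Lueker's setup, which is also that of da Cunha et al. (2023): the covered set, its doubling and growth estimates, and the passage from almost all targets to all targets. Enlarging the range of targets by using several groups of samples is a standard device (compare Burkholz et al., 2022). It is classical that the substitution $(1-\rho)/\rho$ linearizes the logistic differential equation, and Chen & Teuscher (2026) compare the expected coverage with that equation in their first phase. What we have not found in earlier work is the contraction in expectation of this ratio for the random process itself.

On the network side, the masks we use are those of da Cunha et al. (2022). They build on the two-layers-for-one construction of Malach et al. (2020) and on the link with RSS found by Pensia et al. (2020). Our last step is a standard estimate for the effect of perturbing weights, of the kind used by Pensia et al. (2020) and Orseau et al. (2020). Burkholz (2022) and Ferbach et al. (2023) extend the SLTH to residual and equivariant architectures, and both rely on Lueker's theorem.

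## 2 Theoretical Results

We write $[n]=\{1,\dots,n\}$, and use $*$ for convolution, $\odot$ for the entry-wise product, and $\sigma(x)=\max\{x,0\}$ for the ReLU. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are the sum and the maximum of the absolute values of the entries. A *mask* for a tensor is a 0/1 tensor of the same shape. Section 3.1 gives the remaining conventions.

The first lemma approximates one weight and contains the new idea.

**Lemma 1** (Single weight)**.** *Let $R\ge2$ and let $m\ge352\log R$ be an integer. For $t\in[4m]$, let $Z_t=V_t\,\sigma(U_t)$, where all the $U_t$ and $V_t$ are independent and uniform on $[-1,1]$. With probability at least $1-1/R$, for every $w\in[-1,1]$ there is a set $J\subseteq[4m]$ with*

$$\Big|w-\sum_{t\in J}Z_t\Big|\le\frac1{2R}.$$

*Proof idea.* The contraction of $\Phi_t$ shows that $m$ samples approximate every target in $[-1/4,1/4]$. Four groups of samples then contribute $w/4$ each. □

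The second lemma turns a pair of random layers into a single convolution with a nearly prescribed kernel.

**Lemma 2** (Convolutional layer)**.** *Let $R\ge2$, $k=d^2c_0c_1$ and $n\ge1500\,c_1\log R$. Let the entries of $\mathbf U\in\mathbb R^{d\times d\times c_0\times n}$ and $\mathbf V\in\mathbb R^{1\times1\times n\times c_1}$ be independent and uniform on $[-1,1]$. With probability at least $1-k/R$, for every $\mathbf K\in[-1,1]^{d\times d\times c_0\times c_1}$ there are masks $\mathbf S,\mathbf T$ and a kernel $\tilde{\mathbf K}$ such that $\|\mathbf K-\tilde{\mathbf K}\|_1\le k/(2R)$ and*

$$(\mathbf V\odot\mathbf T)*\sigma\big((\mathbf U\odot\mathbf S)*\mathbf X\big)=\tilde{\mathbf K}*\mathbf X\qquad\text{for all }\mathbf X\in[0,\infty)^{D\times D\times c_0}.$$

*Proof idea.* Give each output channel its own block of intermediate channels, and keep only positive entries of $\mathbf U$. The ReLU then has no effect, and each entry of $\tilde{\mathbf K}$ is a subset sum as in Lemma 1. □

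We can now state Theorem 1 of da Cunha et al. (2022), with $1500$ in place of their unspecified constant $C$.

**Theorem 1** (Convolutional network)**.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Let $D,\ell,c_0$ and $c_i,d_i,n_i$, for $i\in[\ell]$, be positive integers with*

$$n_i\ge1500\,c_i\log R_i,\qquad\text{where}\quad R_i=\max\Big\{2,\ \frac{c_{i-1}c_id_i^2\,\ell}{\min\{\varepsilon,\delta\}}\Big\}.$$

*Let the entries of all the tensors $\mathbf L^{2i-1}\in\mathbb R^{d_i\times d_i\times c_{i-1}\times n_i}$ and $\mathbf L^{2i}\in\mathbb R^{1\times1\times n_i\times c_i}$ be independent and uniform on $[-1,1]$. Given masks $\mathbf S^1,\dots,\mathbf S^{2\ell}$ for them, put*

$$g_{\mathbf S^1,\dots,\mathbf S^{2\ell}}(\mathbf X)=(\mathbf L^{2\ell}\odot\mathbf S^{2\ell})*\sigma\big(\cdots\sigma((\mathbf L^1\odot\mathbf S^1)*\mathbf X)\big).$$

*Let $\mathcal F$ consist of the networks*

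$$f(\mathbf X)=\mathbf K^\ell*\sigma\big(\mathbf K^{\ell-1}*\cdots\sigma(\mathbf K^1*\mathbf X)\big)$$

*with $\mathbf K^i\in[-1,1]^{d_i\times d_i\times c_{i-1}\times c_i}$ and $\|\mathbf K^i\|_1\le1$ for all $i$. Then, with probability at least $1-\delta$, for every $f\in\mathcal F$ there are masks such that*

$$\sup_{\mathbf X\in[0,1]^{D\times D\times c_0}}\big\|f(\mathbf X)-g_{\mathbf S^1,\dots,\mathbf S^{2\ell}}(\mathbf X)\big\|_{\max}<\varepsilon.$$

*Proof idea.* By Lemma 2, the pruned network equals the target network with slightly perturbed kernels. One recurrence bounds the effect of the perturbation. □

### 2.1 Discussion on Theorem 1

**Size analysis.** The widths are those of the original theorem. With the smallest allowed $n_i$, the $i$-th pair of layers has $O\big((d_i^2c_{i-1}c_i+c_i^2)\log R_i\big)$ weights. When $c_i=O(d_i^2c_{i-1})$, as da Cunha et al. (2022) assume in their parameter count, this exceeds the size of the target layer by a logarithmic factor. We have not optimized the constant.

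**Limitations.** The maximum with $2$ in $R_i$ does not appear in the original statement. It has an effect only when $\ell=c_0=c_1=d_1=1$ and $\min\{\varepsilon,\delta\}>1/2$, and there some such convention is necessary. Without it, for any $C$, taking $\varepsilon=\delta$ close to $1$ would allow $n_1=1$. A pruned network could then only multiply its input by $0$ or by one fixed number, so one of the targets $\mathbf X\mapsto\pm\mathbf X$ would always incur error at least $1$. The original proof likewise takes the argument of the logarithm to be bounded away from $1$. As in the original, inputs must be non-negative.

**Generalizations.** The law of the samples enters only through inequality (3) below. Suppose the $Z_t$ are any independent variables whose laws dominate $\beta$ times Lebesgue measure on $[-\alpha,\alpha]$. The same computation on $[-\alpha/2,\alpha/2]$ then gives the contraction factor $1-\alpha\beta/2$, whether or not the samples are bounded or identically distributed.

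## 3 Technical Analysis

### 3.1 Notation and Conventions

Logarithms are natural, $\lambda$ denotes Lebesgue measure, and the empty sum is $0$. For $\mathbf K\in\mathbb R^{d\times d\times c_0\times c_1}$ and $\mathbf X\in\mathbb R^{D\times D\times c_0}$, the convolution is

$$(\mathbf K*\mathbf X)_{r,s,q}=\sum_{a,b\in[d],\ j\in[c_0]}K_{a,b,j,q}\,X_{r-a+1,\,s-b+1,\,j}\qquad(r,s\in[D],\ q\in[c_1]),\tag{1}$$

where out-of-range entries of $\mathbf X$ are $0$. The triangle inequality applied to (1) gives

$$\|\mathbf K*\mathbf X\|_{\max}\le\|\mathbf K\|_1\,\|\mathbf X\|_{\max}.\tag{2}$$

### 3.2 Single Weight Approximation (Proof of Lemma 1)

With probability $1/4$ we have $U_t\ge1/2$. Given such a value of $U_t$, the variable $Z_t$ is uniform on $[-U_t,U_t]$, so its density on $[-1/2,1/2]$ is at least $1/2$. Hence

$$\mathbb P(Z_t\in B)\ge\lambda(B)/8\qquad\text{for every Borel set }B\subseteq[-1/2,1/2].\tag{3}$$

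Put $I=[-1/4,1/4]$ and $\eta=1/(6R)$, and define

$$A_0=[-\eta/4,\eta/4],\qquad A_t=\big(A_{t-1}\cup(A_{t-1}+Z_t)\big)\cap I\quad(t\in[m]).$$

By induction, every point of $A_t$ is within $\eta/4$ of a subset sum of $Z_1,\dots,Z_t$. Let $\rho_t=\lambda(A_t)/\lambda(I)$, so that $\rho_0=\eta$. Since $A_t$ contains $A_{t-1}$ and is covered by two translates of it,

$$\rho_{t-1}\le\rho_t\le2\rho_{t-1}.\tag{4}$$

Condition on $Z_1,\dots,Z_{t-1}$, and write $\mathbb E_{t-1}$ for the conditional expectation. A point $y\in I\setminus A_{t-1}$ belongs to $A_t$ exactly when $Z_t\in y-A_{t-1}$. This set lies in $[-1/2,1/2]$ and has measure $\rho_{t-1}/2$, so by (3) the event has probability at least $\rho_{t-1}/16$. Integrating over $y$ gives

$$\mathbb E_{t-1}[\rho_t-\rho_{t-1}]\ge\frac{\rho_{t-1}(1-\rho_{t-1})}{16}.\tag{5}$$

Now let $\Phi_t=(1-\rho_t)/\rho_t$, which lies in $[0,1/\eta]$. By (4) and then (5),

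$$\mathbb E_{t-1}[\Phi_{t-1}-\Phi_t]=\mathbb E_{t-1}\Big[\frac{\rho_t-\rho_{t-1}}{\rho_{t-1}\,\rho_t}\Big]\ge\frac{\mathbb E_{t-1}[\rho_t-\rho_{t-1}]}{2\rho_{t-1}^2}\ge\frac{\Phi_{t-1}}{32}.$$

Therefore $\mathbb E[\Phi_m]\le(31/32)^m\,\Phi_0\le e^{-m/32}/\eta\le R^{-11}/\eta$. Since $1-\rho_m\le\Phi_m$, Markov's inequality and $R\ge2$ yield

$$\mathbb P(1-\rho_m\ge\eta)\le\frac{R^{-11}}{\eta^2}=\frac{36}{R^9}\le\frac1{4R}.$$

Suppose that $1-\rho_m<\eta$, that is, $\lambda(I\setminus A_m)<\eta/2$. Then every subinterval of $I$ of length $\eta/2$ meets $A_m$. So every point of $I$ is within $\eta/2+\eta/4=1/(8R)$ of a subset sum of $Z_1,\dots,Z_m$.

Finally, split the $4m$ variables into four groups of $m$. With probability at least $1-1/R$, all four groups have the property just proved. Given $w\in[-1,1]$, approximate $w/4\in I$ within each group, and let $J$ be the union of the four index sets. The total error is at most $4/(8R)=1/(2R)$. □

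### 3.3 Convolutional Layer Approximation (Proof of Lemma 2)

Let $m=\lceil352\log R\rceil\le375\log R$. Since $4mc_1\le n$, we can fix disjoint blocks $B_1,\dots,B_{c_1}\subseteq[n]$ of size $4m$. Write $p=(a,b,j)$ for a position in $[d]\times[d]\times[c_0]$, and abbreviate $V_{1,1,t,q}$ to $V_{t,q}$.

For each of the $k$ pairs $(p,q)$, Lemma 1 applies to the variables $V_{t,q}\,\sigma(U_{p,t})$, $t\in B_q$. By the union bound, its conclusion holds for all pairs with probability at least $1-k/R$. On this event, given any $\mathbf K$, choose sets $J_{p,q}\subseteq B_q$ such that

$$\tilde K_{p,q}:=\sum_{t\in J_{p,q}}V_{t,q}\,\sigma(U_{p,t})$$

is within $1/(2R)$ of $K_{p,q}$. Then $\|\mathbf K-\tilde{\mathbf K}\|_1\le k/(2R)$.

Let $\mathbf T$ keep $V_{t,q}$ exactly when $t\in B_q$. Let $\mathbf S$ keep $U_{p,t}$ exactly when $U_{p,t}>0$ and $t\in\bigcup_qJ_{p,q}$. For non-negative $\mathbf X$, the tensor $(\mathbf U\odot\mathbf S)*\mathbf X$ is non-negative, so $\sigma$ leaves it unchanged. By (1), a $1\times1$ convolution just takes linear combinations of channels. The two layers therefore convolve $\mathbf X$ with the kernel whose $(p,q)$ entry is

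$$\sum_{t\in[n]}(\mathbf V\odot\mathbf T)_{t,q}\,(\mathbf U\odot\mathbf S)_{p,t}=\sum_{t\in B_q}V_{t,q}\,(\mathbf U\odot\mathbf S)_{p,t}=\tilde K_{p,q}.$$

The last equality holds because the blocks are disjoint. □

### 3.4 CNN Approximation (Proof of Theorem 1)

Let $\gamma=\min\{\varepsilon,\delta\}<1$ and $\theta=\gamma/(2\ell)$. Apply Lemma 2 to each pair $(\mathbf L^{2i-1},\mathbf L^{2i})$ with $R=R_i$. Since $d_i^2c_{i-1}c_i/R_i\le\gamma/\ell$, all $\ell$ conclusions hold with probability at least $1-\gamma\ge1-\delta$. We work on this event, which does not depend on the target.

Given $f\in\mathcal F$, take the masks and kernels $\tilde{\mathbf K}^i$ provided by Lemma 2. They satisfy $\|\mathbf K^i-\tilde{\mathbf K}^i\|_1\le\theta$, and hence $\|\tilde{\mathbf K}^i\|_1\le1+\theta$. For $\mathbf X\in[0,1]^{D\times D\times c_0}$, define

$$\mathbf Y^0=\tilde{\mathbf Y}^0=\mathbf X,\qquad\mathbf Y^i=\mathbf K^i*\sigma(\mathbf Y^{i-1}),\qquad\tilde{\mathbf Y}^i=\tilde{\mathbf K}^i*\sigma(\tilde{\mathbf Y}^{i-1}).$$

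Since $\sigma(\mathbf X)=\mathbf X$, we have $\mathbf Y^\ell=f(\mathbf X)$. Every pair of pruned layers receives a non-negative input, so the identity in Lemma 2 gives $\tilde{\mathbf Y}^\ell=g_{\mathbf S^1,\dots,\mathbf S^{2\ell}}(\mathbf X)$. Also, $\|\mathbf Y^i\|_{\max}\le1$ for all $i$, by (2).

Let $\Delta_i=\|\mathbf Y^i-\tilde{\mathbf Y}^i\|_{\max}$, and write

$$\mathbf Y^i-\tilde{\mathbf Y}^i=(\mathbf K^i-\tilde{\mathbf K}^i)*\sigma(\mathbf Y^{i-1})+\tilde{\mathbf K}^i*\big(\sigma(\mathbf Y^{i-1})-\sigma(\tilde{\mathbf Y}^{i-1})\big).$$

As $\sigma$ is 1-Lipschitz, (2) gives $\Delta_i\le\theta+(1+\theta)\Delta_{i-1}$, that is, $1+\Delta_i\le(1+\theta)(1+\Delta_{i-1})$. Starting from $\Delta_0=0$, we obtain

$$\Delta_\ell\le(1+\theta)^\ell-1\le e^{\gamma/2}-1.$$

This bound does not depend on $\mathbf X$, and $e^{\gamma/2}-1<\gamma\le\varepsilon$ because $0<\gamma<1$. □
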